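# The Exact Price of Truncation for Service Rate Control in Queues with Abandonments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study service rate control in a Markovian single server queue with impatient customers. Wu and Ayhan showed that the optimal policy is monotone and computed it on a truncated state space, leaving the truncation error open. We determine its worst case exactly. A policy is measured by what it earns in excess of never serving, either on long-run average or discounted from an empty system. For every $N$, truncation at level $N$ with a suitable rejection cost yields a policy within a factor $1+(N-1)^{N-1}/N^N$ of optimal, whatever the rates and costs. Examples with two service modes show that stationary deterministic policies that are constant from state $N$ on admit no better guarantee. An explicit rejection cost has worst-case factor exactly $1+1/N$. Under the average criterion, the worst-case loss remains of order $1/N$ for convex costs on an interval of rates. We also locate the peak of the optimal policy in large finite buffers, provided that service is worthwhile and an unserved customer costs more than he pays.

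## 1 Introduction

A queue with abandonments has unbounded transition rates and infinitely many states. Its optimal control is usually computed by cutting the state space at some level $N$. One would like to know how much this loses, and whether a better way of cutting would lose less. This paper answers both questions, in the worst case, for service rate control.

We use the model of Wu and Ayhan [9]. Customers arrive at a single exponential server in a Poisson stream of rate $\lambda$, and each waiting customer abandons at rate $\theta$. A controller idles the server or selects a service mode from a compact set. There are holding, abandonment and service costs, and each customer pays a reward. Wu and Ayhan prove that the optimal rate is non-decreasing and convergent when the buffer is infinite, and unimodal when it is finite. They use the convergence to justify truncation, and in their Section 6 they leave a formal truncation bound for future research.

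Monotone service rate policies go back to Crabill [4]. For the queue without abandonments, George and Harrison [5] compute optimal rates from truncated problems. We borrow their device of writing the optimality equation as a recursion in value differences, using a convex conjugate. For general continuous-time models, Prieto-Rumeau and Lorenzo [8] and Prieto-Rumeau and Hernández-Lerma [7] prove convergence of finite approximations, and [7] also studies rates. Bhulai, Brooms and Spieksma [3] introduce smoothed truncations because ordinary ones can destroy structural properties.

Guarantees that are uniform over instances have come from pricing and matching. Bergquist and Elmachtoub [2] obtain them for static prices in queues without abandonments. The closest work is that of Kessel et al. [6] on selling a perishable good. They show that storage capacity $N$ cannot guarantee more than the fraction $N/(N+1)$ of the best online revenue with unlimited storage. Their posted price policy guarantees $1/2$ for $N=1$ and $0.656$ for $N\ge5$. AmaniHamedani, Aouad and Saberi [1] give a fully polynomial approximation scheme for a matching queue with abandonments, by showing that a polynomial range of queue lengths suffices.

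To our knowledge, the exact worst case at each truncation level has not been determined before. Let
$$\eta_N=\max_{0\le q\le1}q^{N-1}(1-q)=\frac{(N-1)^{N-1}}{N^N},$$
so that $\eta_1=1$, $\eta_2=1/4$, $\eta_3=4/27$ and $\eta_N\sim1/(eN)$. We measure reward in excess of never serving, and start from an empty system. Our main result is that the best possible approximation factor for stationary deterministic policies that are constant from state $N$ on is $1+\eta_N$. A finite buffer model with a tuned rejection cost attains it. In particular, the level needed for a given relative accuracy does not grow with $\lambda/\theta$. A simpler form of the argument shows that, for a single good, the limit $N/(N+1)$ of [6] is attained for every $N$.

Section 2 sets up the model and its truncations. Section 3 proves the lower and upper bounds when customers pay at arrival, and Section 4 transfers them to payment at service completion. Section 5 treats finite buffers without a rejection cost. Section 6 discusses computation, and Section 7 concludes.

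## 2 Problem formulation

Let $\lambda,\theta>0$ and $h,c,r\ge0$. The action set is $A=\mathcal A\cup\{\mathit{Idle}\}$, with $\mathcal A$ compact. The rate $\mu:A\to(0,\infty)$ and the cost $f:A\to\mathbb R$ are continuous. As in [9], we set $\mu(\mathit{Idle})=\theta$ and $f(\mathit{Idle})=c\theta$. Write $\mu_-$ and $\mu_+$ for the extreme values of $\mu$, and put $\theta_i=(i-1)\theta$.

The number of customers $X$ increases at rate $\lambda$. Under action $a$ in state $i\ge1$, it decreases at rate $\theta_i+\mu(a)$ and reward accrues at rate
$$\lambda r-hi-c\theta_i-f(a).$$
In state $0$ the reward rate is $\lambda r$.

We treat both optimality criteria together, always with $X(0)=0$. For a policy $\pi$ and a function $\varphi$ of the state and action, define
$$\langle\varphi\rangle_\pi=\begin{cases}\alpha\,\mathbb E^\pi\int_0^\infty e^{-\alpha t}\varphi\,dt&\text{if }\alpha>0,\\[2pt] \liminf_{T\to\infty}T^{-1}\,\mathbb E^\pi\int_0^T\varphi\,dt&\text{if }\alpha=0.\end{cases}$$
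Let $J(\pi)$ be this mean of the reward rate. Put
$$K=\frac{h+c\theta}{\alpha+\theta},\qquad b(a)=(\mu(a)-\theta)K-(f(a)-c\theta),\qquad b_+=\max_A b .$$
Thus $K$ is the expected discounted cost of a customer who is never served, and $b(\mathit{Idle})=0$. By Lemma 2.1 below, never serving earns $\lambda(r-K)$. The *value of service* under $\pi$ is
$$W(\pi)=J(\pi)-\lambda(r-K).$$
Let $W^*$ be its supremum over all admissible policies. Let $\Pi_N$ be the set of stationary deterministic policies $(a_i)_{i\ge1}$ with $a_i=a_N$ for all $i\ge N$.

For a sequence $x=(x_1,x_2,\dots)$, define $R_0(x,a)=\lambda x_1$ and
$$R_i(x,a)=b(a)+\lambda x_{i+1}-(\theta_i+\mu(a))x_i-\alpha(x_1+\dots+x_i),\qquad i\ge1 .$$
Each $R_i$ is affine in $x$. Our bounds come from choosing $x$ in the following standard identity.

**Lemma 2.1.** *For every policy $\pi$ and every bounded sequence $x$,*
$$W(\pi)=\langle b(a)\mathbf 1\{X\ge1\}\rangle_\pi=\langle R_X(x,a)\rangle_\pi .$$

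*Proof.* The process $X$ is dominated by one plus an $M/M/\infty$ queue, so its moments are bounded in time. Let $Q_a$ be the generator. Suppose that $u(0)=0$ and that $u$ has bounded increments. By Dynkin's formula, adding $Q_au-\alpha u$ to a reward rate does not change its mean.

The choice $u(i)=-Ki$ turns the original reward rate into $\lambda(r-K)+b(a)\mathbf 1\{i\ge1\}$. The choice $u(i)=x_1+\dots+x_i$ then turns $b(a)\mathbf 1\{i\ge1\}$ into $R_i(x,a)$. ∎

Define
$$\Psi(z)=\max_{a\in A}\{b(a)-\mu(a)z\},$$
and let $A^*(z)$ be the set of maximizers. The function $\Psi$ is continuous and strictly decreasing. If $a\in A^*(z)$, then
$$(\mu(a')-\mu(a))(z'-z)\ge0\quad\Longrightarrow\quad b(a')-\mu(a')z'\le b(a)-\mu(a)z' .\tag{2.1}$$

In the *truncated model*, a customer who finds $N$ others is lost, pays nothing, and causes a rejection cost $p\in\mathbb R$. We parametrize this cost by $\delta=K-r-p$. The calculation in Lemma 2.1 applies to this model if we set $x_{N+1}=\delta$. Its optimality equations are therefore
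$$V=\lambda x_1=\max_{a\in A}R_i(x,a)\quad(1\le i\le N),\qquad x_{N+1}=\delta.\tag{2.2}$$
Its optimal reward is $\lambda(r-K)+V$, and $(a_1,\dots,a_N)$ is optimal exactly when $a_i\in A^*(x_i)$ for every $i$. The *extension* of such a policy is the member of $\Pi_N$ that repeats $a_N$ in all higher states. Extensions are always evaluated in the original infinite buffer system.

Write $x_0=K$ and $d_i=x_i-x_{i+1}$.

**Lemma 2.2.** *System (2.2) has a unique solution, which is continuous in $\delta$. There are numbers $m_i\in[\theta_i+\mu_-,\theta_i+\mu_+]$ such that*
$$\lambda d_1+\alpha x_1=\Psi(x_1)\ge-\theta x_1,\tag{2.3}$$
$$\lambda d_i+(\alpha+\theta)x_i=m_{i-1}d_{i-1}\qquad(2\le i\le N).\tag{2.4}$$
*Moreover:*

*(i) If $\delta\ge0$, then all $x_i\ge0$, and $d_i\ge0$ implies $d_{i-1}\ge0$ for $2\le i\le N$.*

*(ii) If $0\le\delta\le x_N$, then $b_+/\mu_-\ge x_1\ge\dots\ge x_{N+1}\ge0$. If also $f\ge0$, then $x_1\le K$.*

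*Proof.* Equation $i$ of (2.2) reads
$$\lambda x_{i+1}=\lambda x_1+\theta_ix_i-\Psi(x_i)+\alpha(x_1+\dots+x_i).$$
By induction, each $x_{i+1}-x_1$ is a continuous non-decreasing function of $x_1$. Hence $x_1\mapsto x_{N+1}$ is an increasing homeomorphism of $\mathbb R$, which proves the first claim.

Equation $1$, together with the availability of idling, gives (2.3). For $1\le i<N$, define $m_i$ by $m_id_i=\theta_id_i+\Psi(x_{i+1})-\Psi(x_i)$. As in Lemma 3.2 of [9], optimal actions satisfy
$$(\theta_i+\mu(a_i))d_i\le m_id_i\le(\theta_i+\mu(a_{i+1}))d_i .\tag{2.5}$$
So $m_i$ lies in the stated interval, or can be chosen there if $d_i=0$. Subtracting consecutive equations of (2.2) gives (2.4).

For (i), suppose that $\min_{1\le i\le N}x_i<0$, and let $i$ attain the minimum. Then $\lambda d_i+(\alpha+\theta)x_i<0$. This contradicts (2.3) if $i=1$. If $i\ge2$, it contradicts (2.4), because $d_{i-1}\ge0$. The second claim of (i) now follows from (2.4).

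For (ii), part (i) gives $d_1,\dots,d_N\ge0$. Hence $\Psi(x_1)\ge\alpha x_1\ge0$, and so $x_1\le b_+/\mu_-$. If $f\ge0$, then
$$\Psi(K)\le\theta(c-K)=\alpha K-h\le\alpha K .\tag{2.6}$$
Since $\Psi(z)-\alpha z$ is strictly decreasing, $x_1\le K$. ∎

## 3 Truncation when customers pay at arrival

The main result is the following.

**Theorem 3.1.** *Let $N\ge1$ and $\alpha\ge0$.*

*(i) In every instance there are a rejection cost and an optimal policy of the corresponding truncated model whose extension $\pi\in\Pi_N$ is monotone and satisfies*
$$W^*\le(1+\eta_N)\,W(\pi).\tag{3.1}$$
*If $f\ge0$, the same policy satisfies*
$$W^*-W(\pi)\le\eta_{N+1}\,\lambda K.\tag{3.2}$$

*(ii) Fix $\theta,h,c,r$ with $K>0$. Replace $\eta_N$ in (3.1), or $\eta_{N+1}$ in (3.2), by any smaller non-negative number. Then there are an arrival rate and two service modes with $f\ge0$ for which that inequality fails for every $\pi\in\Pi_N$.*

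The proof has four steps.

1. We construct a system that benefits from using a slow mode on a long range of states and a fast mode beyond it. No policy in $\Pi_N$ obtains this benefit to leading order (Lemma 3.1).
2. We bound $W^*$ by freezing the solution of (2.2) at one of its values (Lemma 3.2).
3. We find a rejection cost at which one optimal last action certifies $W(\pi)\ge V$, while a possibly different one continues the solution beyond $N$ (Lemmas 3.3 and 3.4).
4. We mix the frozen and continued sequences, which multiplies the error term of step 2 by $x_N/x_k$ (Lemma 3.5). This gives the constant of step 1.

### 3.1 The lower bound

Fix $\theta,\alpha,h,c,r$ with $K>0$, and fix $q,w\in(0,1]$. Consider two modes:
$$\mu(\mathrm{slow})=q\lambda,\quad f(\mathrm{slow})=0,\qquad \mu(\mathrm{fast})=\lambda^2,\quad f(\mathrm{fast})=(1-w)K\lambda^2 .$$
We let $\lambda\to\infty$. Constants implicit in $O(\cdot)$ do not depend on $\lambda$. Put
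$$S_n=1+q+\dots+q^{n-1},\qquad v_n=q+\frac{w-q^n}{S_n}\le1 .$$

**Lemma 3.1.** *(i) For each fixed $n\ge1$, $W^*\ge\lambda Kv_n-O(1)$.*

*(ii) If $w=q^N$, then $W(\pi)\le\lambda Kq+O(1)$ for all $\pi\in\Pi_N$.*

*(iii) If $q=1$, then $W(\pi)\le\lambda Kv_N+O(1)$ for all $\pi\in\Pi_N$ with $a_N=\mathrm{fast}$.*

*Proof.* Take $x=K\xi$ with $\xi\ge0$ bounded. Put $b_0=\theta(c-K)$ and $\rho_i=\theta_ix_i+\alpha(x_1+\dots+x_i)\ge0$. Then $R_0=\lambda K\xi_1$, and for $i\ge1$,
$$\begin{aligned}
R_i(x,\mathrm{slow})&=\lambda K(q+\xi_{i+1}-q\xi_i)+b_0-\rho_i,\\
R_i(x,\mathrm{fast})&=\lambda K\xi_{i+1}+\lambda^2K(w-\xi_i)+b_0-\rho_i,\\
R_i(x,\mathit{Idle})&\le\lambda K\xi_{i+1}.
\end{aligned}$$

(i) Use the slow mode below state $n$ and the fast mode from $n$ on. Set
$$\xi_i=q^i+(v_n-q)S_i\quad(i<n),\qquad \xi_i=w-1/\lambda\quad(i\ge n).$$
The first formula equals $v_n$ at $i=1$ and $w$ at $i=n$. It satisfies $q+\xi_{i+1}-q\xi_i=v_n$, so it is monotone between these two positive values.

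For the action used in state $i$, the formulas above give $R_i\ge\lambda Kv_n-C(1+i)$, with $C$ independent of $\lambda$ and $i$. For $\lambda\ge2$, the process is dominated by $n$ plus an $M/M/1$ queue of load $1/2$. Thus $\langle X\rangle\le n+1$, and Lemma 2.1 gives (i).

(ii) If $a_N$ is the fast mode, take $\xi_i=q^{\min(i,N)}$. Otherwise take $\xi_i=q^i$ for all $i$. In both cases:

- $\xi_i\le q$ for all $i\ge1$;
- $\xi_{i+1}=q\xi_i$ wherever $\pi$ uses the slow mode;
- $\xi_i\ge w$ wherever $\pi$ uses the fast mode.

Hence $R_i(x,a_i)\le\lambda Kq+|b_0|$ in every state, and Lemma 2.1 applies.

(iii) Argue as in (ii) with $\xi_i=1-(1-w)\min(i,N)/N$. Now $w\le\xi_i\le\xi_1=v_N$, and $1+\xi_{i+1}-\xi_i=v_N$ for $i<N$. ∎

*Proof of Theorem 3.1(ii).* Take $q<1$ and $w=q^N$. Since $v_n\to q+(1-q)q^N$, Lemma 3.1 gives
$$\liminf_{\lambda\to\infty}\frac{W^*}{\lambda K}\ge q+(1-q)q^N,\qquad \limsup_{\lambda\to\infty}\max_{\pi\in\Pi_N}\frac{W(\pi)}{\lambda K}\le q .$$
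The ratio of the two bounds is $1+(1-q)q^{N-1}$, whose supremum over $0<q<1$ is $1+\eta_N$. Their difference is $(1-q)q^N$, whose maximum is $\eta_{N+1}$. ∎

### 3.2 A truncation that attains the bound

In this subsection $(V,x)$ solves (2.2), and $0\le\delta\le x_N$. Call an index $k$ *allowed* if $1\le k\le N$, or if $k=0$ and $f\ge0$. By Lemma 2.2, $d_k\ge0$ for every allowed $k$. Define the frozen sequence
$$x^{(k)}_j=x_{\min(j,k)},\qquad j\ge1 .$$

**Lemma 3.2.** *If $k$ is allowed, then $R_j(x^{(k)},a)\le V+\lambda d_k$ for all $j\ge0$ and $a\in A$.*

*Proof.* First let $k\ge1$. For $j<k$, we have $R_j(x^{(k)},a)=R_j(x,a)\le V$. For $j\ge k$, the inequality $x_k\ge0$ gives
$$R_j(x^{(k)},a)\le R_k(x^{(k)},a)=R_k(x,a)+\lambda d_k\le V+\lambda d_k .$$
For $k=0$, the sequence is identically $K$. Then (2.6) gives $R_j\le\lambda K=V+\lambda d_0$ for all $j$. ∎

We next consider the states above $N$. For $a\in A^*(x_N)$, put
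$$s(a)=b(a)-V-\alpha(x_1+\dots+x_N)=(\theta_N+\mu(a))x_N-\lambda\delta ,\tag{3.3}$$
where the second equality is equation $N$ of (2.2). Let $H$ be the hitting time of state $N$ when $a$ is used in all higher states, and define
$$\tau_j(a)=\mathbb E_j\int_0^He^{-\alpha t}dt\quad(j\ge N),\qquad \zeta(a)=s(a)\,\tau_{N+1}(a).$$

**Lemma 3.3.** *Let $a\in A^*(x_N)$.*

*(i) If $\zeta(a)\ge\delta$, then every optimal policy of the truncated model with $a_N=a$ has an extension $\pi$ with $W(\pi)\ge V$.*

*(ii) If $\zeta(a)\le\delta$, then there is a bounded sequence $y\ge0$ such that $R_j(y,a')\le V$ for all $j\ge0$ and all $a'$ with $\mu(a')\le\mu(a)$.*

*Proof.* Write $\tau_j=\tau_j(a)$. Then $\tau_N=0$, and $\alpha\tau_j=1+(Q_a\tau)_j$ for $j>N$. The passage time from $j$ to $j-1$ is stochastically decreasing in $j$, because the death rates increase. Splitting $H$ at this passage time gives
$$0\le\tau_j-\tau_{j-1}\le\tau_{N+1},\qquad j>N .$$
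For a real number $\sigma$, set $y_j=x_j$ for $j\le N$ and $y_j=\sigma(\tau_j-\tau_{j-1})$ for $j>N$. Then $R_j(y,\cdot)=R_j(x,\cdot)$ for $j<N$, and
$$R_N(y,a)=V+\lambda(\sigma\tau_{N+1}-\delta),\qquad R_j(y,a)=V+s(a)-\sigma\quad(j>N).$$

For (i), take $\sigma=s(a)$ and apply Lemma 2.1.

For (ii), take $\sigma=\max\{s(a),0\}$, so that $\sigma\tau_{N+1}\le\delta\le x_N$. For every $j\ge N$ we then have $0\le y_j\le x_N$ and $R_j(y,a)\le V$. By (2.1), $R_j(y,a')\le R_j(y,a)$ for such $j$ whenever $\mu(a')\le\mu(a)$. The states $j<N$ are covered by (2.2). ∎

**Lemma 3.4.** *There is a $\delta$ with $0\le\delta\le x_N$ for which $A^*(x_N)$ contains actions $a^-$ and $a^+$, possibly equal, with $\zeta(a^-)\le\delta\le\zeta(a^+)$.*

*Proof.* By Lemma 2.2, $x_N-\delta$ is continuous in $\delta$, non-negative at $0$, and negative for $\delta>b_+/\mu_-$. Let $\bar\delta$ be its first zero in $[0,\infty)$.

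Let $L$ be the set of $\delta\in[0,\bar\delta]$ for which some $a\in A^*(x_N)$ has $\zeta(a)\ge\delta$. Define $U$ in the same way with $\zeta(a)\le\delta$. These sets cover $[0,\bar\delta]$. They are closed, because $A$ is compact, $A^*$ has a closed graph, and $\zeta$ is continuous in $(\delta,a)$.

At $\delta=0$, (3.3) gives $s(a)\ge0$, so $0\in L$.

At $\delta=\bar\delta$, it gives $s(a)=(\theta_N+\mu(a)-\lambda)\bar\delta$. If $s(a)\le0$, then $\zeta(a)\le\bar\delta$. Otherwise, comparison with an $M/M/1$ busy period gives $\tau_{N+1}(a)\le1/(\theta_N+\mu(a)-\lambda)$, and again $\zeta(a)\le\bar\delta$. Thus $\bar\delta\in U$.

Since an interval is connected, $L\cap U\ne\emptyset$. ∎

**Lemma 3.5.** *For $\delta$ as in Lemma 3.4, $W^*\le V+\lambda x_N$. If $x_N>0$, then for every allowed $k$,*
$$W^*\le V+\lambda x_N\Bigl(1-\frac{x_{k+1}}{x_k}\Bigr).\tag{3.4}$$

*Proof.* Let $y$ be the sequence of Lemma 3.3(ii) for $a^-$, and put $A'=\{a:\mu(a)\le\mu(a^-)\}$. Suppose that $z$ is bounded and $z_j\ge x_N$ for all $j$. By (2.1), no action outside $A'$ gives a larger $R_j(z,\cdot)$ than $a^-$ does. Lemma 2.1 therefore yields
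$$W^*\le\sup_{j\ge0}\ \max_{a\in A'}R_j(z,a).\tag{3.5}$$

First take $z_j=y_j+x_N$. For $a\in A'$ we have $R_j(z,a)\le R_j(y,a)+\lambda x_N\le V+\lambda x_N$. This proves the first claim.

Now let $x_N>0$, put $\kappa=x_N/x_k\in(0,1]$, and take
$$z=(1-\kappa)\,y+\kappa\,x^{(k)} .$$
Then $z_j\ge\kappa x_k=x_N$ for all $j$. Since $R_j$ is affine, Lemmas 3.2 and 3.3(ii) give $R_j(z,a)\le V+\kappa\lambda d_k$ for $a\in A'$. With (3.5), this is (3.4). ∎

*Proof of Theorem 3.1(i).* Take $\delta$ from Lemma 3.4. Choose $a_N=a^+$ and $a_i\in A^*(x_i)$, using the same action wherever the $x_i$ coincide. The extension $\pi$ is monotone by (2.5), and $W(\pi)\ge V$ by Lemma 3.3(i).

If $x_N=0$, then $W^*\le V$ and both claims follow. So assume $x_N>0$.

For $N=1$, Lemma 3.5 gives $W^*\le2V$, which implies (3.1). For $N\ge2$, let $q=\max_{1\le k<N}x_{k+1}/x_k\le1$. Then $\lambda x_N\le\lambda x_1q^{N-1}=Vq^{N-1}$, and (3.4) gives
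$$W^*-V\le Vq^{N-1}(1-q)\le\eta_NV .$$

If $f\ge0$, define $q$ as the maximum over $0\le k<N$ instead. Then $x_N\le Kq^N$, and (3.4) gives
$$W^*-V\le\lambda Kq^N(1-q)\le\eta_{N+1}\lambda K .$$
This completes the proof of Theorem 3.1. ∎

**Remark 3.1.** When $r\ge K$, never serving has non-negative reward, so (3.1) also holds with $J$ in place of $W$.

**Remark 3.2.** One might extend a policy on $\{1,\dots,N\}$ by some other fixed action, such as one with the limiting rate found in Section 6 of [9]. The result lies in $\Pi_{N+1}$, so the lower bound applies at level $N+1$.

### 3.3 An explicit rejection cost

The choice $\delta=0$, that is, $p=K-r$, treats a rejected customer as one who enters and is never served. It requires no tuning.

**Theorem 3.2.** *Let $\delta=0$, and let $\pi$ be the extension of any optimal stationary deterministic policy of the truncated model. Then*
$$W(\pi)\ge V\ge\frac N{N+1}W^* .$$
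*If $f\ge0$, then also $W^*-W(\pi)\le\lambda K/(N+1)$. Both guarantees for $W(\pi)$ are best possible for this truncation.*

*Proof.* By Lemma 2.2 and (3.3), $\zeta(a_N)\ge0$. Hence $W(\pi)\ge V$. Lemmas 2.1 and 3.2 give $W^*\le V+\lambda d_k$ for every allowed $k$. Both bounds follow by averaging over $k$, since
$$d_1+\dots+d_N=V/\lambda,\qquad d_0+\dots+d_N=K .$$

For sharpness, take the instance of Section 3.1 with $q=1$ and $1/(N+1)<w<1$. By Lemma 2.2, $0\le x_i\le K$, so (2.2) reads
$$\lambda x_1=\Psi(x_i)+\lambda x_{i+1}+O(1).$$
The slow mode gives $\Psi(x_i)\ge\lambda(K-x_i)-O(1)$. Hence $d_i\ge d_0-O(1/\lambda)$ for $1\le i\le N$.

Suppose that $a_N$ is not the fast mode. Then $\Psi(x_N)\le\lambda(K-x_N)+O(1)$, so $d_N\le d_0+O(1/\lambda)$. As the $d_i$ sum to $K$, it follows that
$$x_N=d_N\le K/(N+1)+O(1/\lambda).$$
The fast mode now gives $\Psi(x_N)\ge\lambda^2(Kw-x_N)+b_0$, which is of order $\lambda^2$. This is a contradiction for large $\lambda$.

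Thus $a_N$ is the fast mode, and Lemma 3.1(iii) gives $W(\pi)\le\lambda K(1-(1-w)/N)+O(1)$. Lemma 3.1(i) gives $W^*\ge\lambda K(1-o(1))$. Let $\lambda\to\infty$ and then $w\downarrow1/(N+1)$. ∎

**Corollary 3.1.** *In the single-good problem of [6], the best online policy with inventory capacity $N$ earns at least $N/(N+1)$ times the best online revenue with unlimited inventory.*

*Proof.* In that problem, items arrive at rate $\lambda$ and each perishes at rate $\theta$. Buyers of finitely many types $j$ arrive at rates $\gamma_j$ and bid $g_j$. An action is a set $B$ of accepted types. Set $h=c=r=0$ and
$$\mu(B)=\theta+\sum_{j\in B}\gamma_j,\qquad f(B)=-\sum_{j\in B}\gamma_jg_j .$$
Capacity $N$ is then the truncated model with $\alpha=\delta=0$, and its optimal revenue is $V$. ∎

By Lemma 4.6 of [6], this fraction cannot be increased.

### 3.4 Convex service costs

The examples of Section 3.1 have only two modes. Allowing intermediate rates, or randomization, does not improve the order $1/N$.

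**Theorem 3.3.** *Let $\alpha=0$, and fix $\theta,h,c,r$ with $K>0$. For each $N$ there is an instance whose service rates form an interval, and whose cost is a non-negative, non-decreasing, convex function of the rate, such that*
$$W^*-W(\pi)\ge\frac{\lambda K}{1000N}\ge\frac{W^*}{1000N}\qquad\text{for all }\pi\in\Pi_N .$$
*The same holds for stationary randomized policies that are constant from state $N$ on.*

*Proof.* Put $n=25N$, $\vartheta=1/(4n^2)$ and $\lambda=\theta/\vartheta$. For a large number $M$, take
$$\mathcal A=[0,M],\qquad\mu(a)=\theta+\lambda a,\qquad f(a)=c\theta+\tfrac18\lambda K(a-1)^+ .$$
Idling is the same as $a=0$, and $b(a)=\lambda K\bigl(\frac78a+\frac18\min\{a,1\}\bigr)$. Since $b$ is concave, a randomized action may be replaced by its mean. Since all costs are non-negative, $W^*\le\lambda K$.

Let $P_i$ be the stationary probabilities under a policy $(a_i)$, and set $a_0=0$. They satisfy $P_{i-1}=(a_i+i\vartheta)P_i$. Write $\bar X=\mathbb EX$ and $I=\mathbb E(1-a_X)^+$. Summing the balance equations gives $\mathbb Ea_X=1-\vartheta\bar X$. Hence
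$$W=\lambda K(1-D/8),\qquad\text{where }D=I+7\vartheta\bar X .$$

Consider first the policy with $a_i=1-i\vartheta$ for $1\le i<n$ and $a_i=M$ for $i\ge n$. As $M\to\infty$, its stationary law tends to the uniform law on $\{0,\dots,n-1\}$, and $D\to1/n+4\vartheta(n-1)<2/n$. Fix $M$ so that this policy has $D\le2/n=0.08/N$.

Now let $\pi\in\Pi_N$. Summing $P_i-P_{i-1}\le(1-a_i)^+P_i$ shows that every $P_i\le I$. Put $Z=(X-N+1)^+$ and $G=\mathbb P(Z\ge1)$. Then $G\ge1-NI\ge1-ND$.

For a constant $\omega$ and all $k\ge1$, the balance equations give
$$P_{N+k-2}-P_{N+k-1}=(\omega+k\vartheta)P_{N+k-1}.$$
Summing these with weights $1$ and $k$ yields
$$P_{N-1}=\omega G+\vartheta\,\mathbb EZ,\qquad G+P_{N-1}=\omega\,\mathbb EZ+\vartheta\,\mathbb EZ^2 .\tag{3.6}$$
The ratios $P_{i+1}/P_i$ decrease for $i\ge N$. Hence $\mathbb E[Z-k\mid Z>k]\le\mathbb EZ/G$ for every $k\ge0$, and
$$\mathbb EZ^2\le2\sum_{k\ge0}\mathbb E(Z-k)^+\le2(\mathbb EZ)^2/G .$$
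Eliminating $\omega$ from (3.6) now gives
$$G^2\le\mathbb EZ\,(P_{N-1}+\vartheta\,\mathbb EZ)\le\bar X(I+\vartheta\bar X).$$
By the arithmetic-geometric mean inequality,
$$D=(I+\vartheta\bar X)+6\vartheta\bar X\ge2\sqrt{6\vartheta}\,G\ge\frac{\sqrt6}{n}(1-ND).$$
Thus $D\ge\sqrt6/((25+\sqrt6)N)>0.089/N$. Comparing the two policies gives $W^*-W(\pi)\ge0.009\,\lambda K/(8N)>\lambda K/(1000N)$. ∎

## 4 Truncation when customers pay at service completion

Suppose that $r$ is collected at service completion. Never serving now earns $-\lambda K$, so we define $W(\pi)=J(\pi)+\lambda K$.

**Corollary 4.1.** *Theorems 3.1–3.3 hold for payment at service completion, with $K$ replaced by $K+r$.*

*Proof.* By Theorem 4.1 of [9], this version is the arrival version with zero reward and cost $f(a)-r\mu(a)$ on $\mathcal A$. Its function $b$ vanishes at $\mathit{Idle}$, and on $\mathcal A$ it equals
$$(\mu(a)-\theta)(K+r)-\bigl(f(a)-(c+r)\theta\bigr).$$
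This is also the function $b$ of the arrival version with holding cost $h+\alpha r$ and abandonment cost $c+r$, whose constant is $K+r$. By Lemma 2.1 and (2.2), the two versions have the same $W$ and the same truncated models. ∎

If $h=c=0$ and $r>0$, then $W=J$. In that case $1+\eta_N$ is the exact worst-case factor for the profit itself.

## 5 Systems with finite buffer

We return to payment at arrival and consider the finite buffer model of [9], which has no rejection cost. Throughout this section $r<K$, so $\delta=K-r>0$.

Theorem 5.1 of [9] shows that the optimal rate first rises and then falls. We determine where the peak lies. The assumption $b_+>0$ below says that never serving is not optimal with an infinite buffer.

**Theorem 5.1.** *Fix an instance with $r<K$ and $b_+>0$. For every sufficiently large $N$ there is an integer $\ell$ with*
$$1+\frac\alpha\theta\le\ell\le2+\frac\alpha\theta$$
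*such that $x_1\ge\dots\ge x_{N-\ell}<x_{N-\ell+1}<\dots<x_N$. Hence some optimal policy is non-decreasing up to state $N-\ell$ and non-increasing afterwards.*

*Suppose also that $\mathcal A$ is an interval, $\mu(a)=a$, and $f$ is strictly convex and differentiable on $\mathcal A$ with $f'=K$ at an interior point. Then the optimal rate falls strictly in each of the last $\ell$ steps.*

*Proof.* Put $\beta=\alpha/\theta$. Constants in this proof do not depend on $N$.

Equation $N$ of (2.2) and Lemma 2.2(i) give $0\le\theta_Nx_N\le b_++\lambda\delta$. Thus $x_N\to0$, and $d_N<0$ for large $N$. Let $k\ge1$ be the first index with $d_k<0$, and put $\ell=N-k$. By Lemma 2.2(i), $d_i<0$ for all $k\le i\le N$.

*The states below $k$.* We claim that $x_k$ lies between two positive constant multiples of $k^{-1-\beta}$.

By (2.3), $b_+-\mu_+x_1\le(\lambda+\alpha)x_1$, so $x_1$ is bounded away from zero. If $k=1$, then $x_1\le\delta$. Otherwise $\Psi(x_1)\ge0$, so $x_1\le b_+/\mu_-$.

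Next, $d_{i-1}\ge d_i$ for $2\le i\le k$. This is clear for $i=k$. If $i<k$ and $d_i\ge d_{i+1}$, then (2.4) gives $m_{i-1}d_{i-1}\ge m_id_i$. By (2.5),
$$(\theta_{i-1}+\mu(a_i))d_{i-1}\ge(\theta_i+\mu(a_i))d_i ,$$
and so $d_{i-1}\ge d_i$.

Since $d_i\le x_i$, (2.4) gives $x_i\le x_{i-1}\le Cx_i$ for $2\le i\le k$. For $2\le i<k$, it also gives
$$(m_{i-1}-\lambda)d_{i-1}\le(\alpha+\theta)x_i\le m_{i-1}d_{i-1}.$$
As $m_{i-1}=i\theta+O(1)$, we obtain
$$\frac{x_{i-1}}{x_i}=1+\frac{1+\beta}{i}+O(i^{-2}),\qquad 2\le i<k .$$
Multiplying these ratios proves the claim.

*The states above $k$.* Put $e_i=-d_i>0$ for $k\le i\le N$. By (2.3) or (2.4), $\lambda e_k\le(\alpha+\theta)x_k$. For $k<i\le N$,
$$\lambda e_i=m_{i-1}e_{i-1}+(\alpha+\theta)x_i .\tag{5.1}$$
Since $e_{i-1}\le x_i$, we get $x_{k+1}\le Cx_k$, and $x_{i+1}\le CNx_i$ for $k<i\le N$. Therefore
$$\delta\le C(CN)^\ell x_k .\tag{5.2}$$
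If $\ell\ge1$, then (5.1) also gives
$$\delta\ge e_N\ge\frac{\theta x_k}{\lambda}\prod_{i=k+1}^{N-1}\frac{\theta_i}{\lambda}.\tag{5.3}$$

By the claim, the product in (5.3) is $O(N^{1+\beta})$. It has $\ell-1$ factors. Those smaller than one have a product bounded below by a positive constant, and any fixed number of the last factors are each of order $N$. Hence $\ell-1\le1+\beta$ for large $N$.

In particular, $\ell$ is bounded and $k\ge N/2$. Now (5.2) gives $\delta=O(N^{\ell-1-\beta})$, which forces $\ell\ge1+\beta$ for large $N$.

The statement about an optimal policy follows from (2.5). Under the additional assumptions, for all small $z\ge0$ the set $A^*(z)$ consists of the unique solution of $f'(a)=K-z$; idling is excluded because $b_+>0$. This solution is strictly decreasing in $z$. Since $x_k<\dots<x_N\to0$, the last claim follows. ∎

**Remark 5.1.** If $\alpha/\theta$ is not an integer, then eventually $\ell=\lfloor\alpha/\theta\rfloor+2$, whatever the arrival rate. Under the average criterion, $\ell$ is eventually $1$ or $2$. In the strictly convex case the size of the drop tends to zero, but the drop never disappears.

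Without a rejection cost there is also no uniform guarantee.

**Proposition 5.1.** *Fix $N$ and $\theta,\alpha,h,c,r$ with $r<K$. There is an instance with $W^*>0$ in which the optimal finite buffer policy always idles, so that its extension has $W=0$.*

*Proof.* Allow only the fast mode of Section 3.1, with $w=\delta/(2K)$. If idling is imposed in every state, the linear version of (2.2) has the solution $x_i=\delta+O(1/\lambda)$. For large $\lambda$,
$$b(\mathrm{fast})-\lambda^2x_i=\lambda^2(\delta/2-x_i)+b_0<-\theta x_i .$$
So this sequence solves (2.2), and idling is the only maximizer. The proof of Lemma 3.1(i) with $n=1$ uses only the fast mode and gives $W^*\ge\lambda\delta/2-O(1)$. ∎

## 6 Computational consequences

The table lists the exact worst-case fraction of $W^*$ retained at level $N$.

| $N$ | 1 | 2 | 3 | 10 | 37 |
|---|---|---|---|---|---|
| Tuned rejection cost, and best policy in $\Pi_N$ | $1/2$ | $4/5$ | $27/31$ | $0.962\ldots$ | $0.990\ldots$ |
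| Rejection cost $K-r$ | $1/2$ | $2/3$ | $3/4$ | $10/11$ | $37/38$ |

The smallest level that guarantees $99\%$ of the value of service in every instance is $37$. With the explicit rejection cost it is $99$.

The tuned cost can be approached by bisection on $[0,\bar\delta]$. At the midpoint, solve (2.2) and choose any $a\in A^*(x_N)$. Make the midpoint the new left endpoint if $\zeta(a)\ge\delta$, and the new right endpoint otherwise. The endpoints converge to a point of $L\cap U$. The policy at each left endpoint has $W\ge V$, and $V$ is continuous in $\delta$. These policies therefore meet the bounds of Theorem 3.1(i) up to an error that tends to zero.

## 7 Conclusion

For stationary deterministic policies, the worst-case price of truncation at level $N$ is the factor $1+(N-1)^{N-1}/N^N$ in the value of service. This holds for average reward, for discounted reward from an empty system, and for both payment rules. A finite buffer model attains the bound when its rejection cost is tuned, and it can lose the whole value of service when that cost is omitted.

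We have not found the sharp constant for convex costs on an interval of rates. Under the average criterion, Theorems 3.1 and 3.3 place the worst-case relative loss for that class between $1/(1000N)$ and $\eta_N/(1+\eta_N)$.
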